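# Stage extensions in infinite argumentation: a characterization under finite inflation and a planar collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A stage extension of an abstract argumentation framework (AAF) is a conflict-free set whose range is maximal. Finitary AAFs always have one, while arbitrary AAFs need not. This paper determines the largest class on which stage extensions exist, among the classes closed under *finite inflation*. This operation replaces each argument by finitely many arguments, and allows attacks only inside a replacement or along an original attack.

The class consists of the *scattered* AAFs. These have no nonempty set $Z$ of arguments such that, for each $z\in Z$, some ray of the underlying graph approaches both $Z$ and the attackers of $z$. The characterization holds in every cardinality and for every fixed choice of the parameters of graded stage semantics.

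Moreover, every AAF that is not scattered has a countable planar finite inflation that has no self-attacks and no stage extension in the standard, non-graded sense. This refutes Spanring's conjecture that planar AAFs have stage extensions. We show that the conjecture does hold for planar AAFs with fewer than continuum many ends.

## 1. Introduction

In Dung's theory of argumentation [6], a stable extension accepts or defeats every argument. This is often impossible, so Verheij [18] proposed to select the conflict-free sets that accept or defeat a maximal set of arguments. These are the stage extensions. Maximizing over complete extensions instead gives the semi-stable extensions.

For infinite AAFs, it is not clear that such maxima exist. Caminada and Verheij [3] asked for the conditions under which semi-stable extensions exist. Weydert [19] proved their existence for finitary AAFs, in which each argument has finitely many attackers. Baumann and Spanring [2] treated both semantics on this class, and Andrews and San Mauro [1] recently gave another proof for stage semantics. Tan, Zhu and Zhang [17] found a uniform proof by reduced meets modulo ultrafilters. Their proof also covers the graded semantics built on the work of Grossi and Modgil [10]. They point out that the finitary assumption cannot simply be dropped, which leaves the question of what should replace it.

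Spanring [14, 15] studied this question. He showed that adding finitely many arguments preserves *stage-perfection*, the existence of stage extensions in all induced subframeworks. Hence finitely many arguments with infinitely many attackers do no harm. He also conjectured that every planar AAF has a stage extension [15, 16].

No condition inherited by subframeworks can be necessary for a single AAF to have a stage extension, since any AAF acquires one when we add an unattacked argument that attacks all others. We therefore ask which attack patterns guarantee a stage extension, whatever finite structure is placed at each argument. The finitary condition is a guarantee of this kind. This paper finds the weakest one.

**Paper contribution and related work.**

**(I)** Every scattered AAF has a graded stage extension, for all parameters and in every cardinality (Theorem 1). Scattered AAFs include those with finitely many non-finitary arguments, those without rays, and forests. They also include all planar AAFs with fewer than continuum many ends (Corollary 1). The method of [17] bounds every chain of ranges and applies Zorn's lemma. In a scattered AAF such a chain may be unbounded (Example 1), so a different construction is needed.

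**(II)** There is a countable planar AAF without self-attacks that has no standard stage extension (Theorem 2). Thus Spanring's conjecture is false.

**(III)** For each fixed choice of parameters, an AAF is scattered if and only if all its finite inflations have graded stage extensions (Theorem 3). Many existence results in [17] depend on inequalities between the parameters, but this boundary does not. In the standard case, countable planar inflations already detect every failure.

**(IV)** The main tool is a limit lemma (Lemma 7), which repairs a reduced meet so that it retains attackers of non-finitary arguments. It uses the critical vertex sets of Kurkofka and Pitz [12]. Lemma 4 is a form of their compactness theorem, and Lemma 3(a) is a variant of a nestedness result of Elm and Kurkofka [8]. Lemmas 3(b) and 5 are related to the structure theory of end spaces in [13]. We prove the forms that we need. Describing a subframework by finitely many boundary states is familiar from dynamic programming for finite AAFs [7].

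**Paper overview.** Section 2 defines scattered AAFs and finite inflations. Section 3 contains the graph-theoretic tools. Section 4 proves the limit lemma and the existence theorem. Section 5 constructs the counterexamples and completes the characterization. Section 6 discusses the scope of the results.

## 2. Preliminaries

We work in ZFC. An AAF is a pair $F=\langle A,\to\rangle$ with $A\ne\emptyset$ and ${\to}\subseteq A\times A$. We write $a^-=\{b\mid b\to a\}$.

**Definition 1 (Graded stage semantics [10, 17]).** Let $\ell,\eta$ be positive integers. A set $E\subseteq A$ is *$\ell$-conflict-free* if $|a^-\cap E|<\ell$ for all $a\in E$. Its *range* is
$$r(E)=E\cup\{a\in A\mid |a^-\cap E|\ge\eta\}.$$
An *$\ell$-$\eta$-stage extension* is an $\ell$-conflict-free set whose range is inclusion-maximal among the ranges of such sets. The *standard* case is $\ell=\eta=1$.

**Convention.** Unless stated otherwise, $\ell$ and $\eta$ are arbitrary but fixed, and conflict-free means $\ell$-conflict-free.

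A set $J$ is *attainable* if $J\subseteq r(E)$ for some conflict-free $E$. The ranges of stage extensions are exactly the maximal attainable sets.

For an ultrafilter $D$ over $I$, the *reduced meet* [17] of sets $E_i$ $(i\in I)$ is
$$\bigcap\nolimits_D E_i=\{a\mid\{i\mid a\in E_i\}\in D\}.$$

Graph-theoretic terms refer to the *underlying graph* $G$ of $F$, in which two distinct arguments are adjacent if one attacks the other. We call $F$ *planar* if every finite subgraph of $G$ is planar. For countable $G$ this is equivalent to having a plane drawing [5].

For $P\subseteq A$, let $N(P)$ be the set of vertices outside $P$ with a neighbour in $P$. Two sets *touch* if they intersect or are joined by an edge. A *region* is a nonempty connected set $C$ with $N(C)$ finite.

A *ray* is a one-way infinite path. It *lives in* a region if it has a tail there. For finite $X$, let $C(X,R)$ be the component of $G-X$ in which the ray $R$ lives. Two rays belong to the same *end* if these components agree for all finite $X$.

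**Definition 2 (Scattered AAF).** A ray $R$ *approaches* a set $T$ if $C(X,R)\cap T\ne\emptyset$ for every finite $X$. A nonempty set $Z\subseteq A$ is *self-accumulating* if, for every $z\in Z$, some ray approaches both $z^-$ and $Z$. An AAF is *scattered* if it has no self-accumulating set.

Only infinite sets can be approached by a ray. So a self-accumulating set is infinite, and each of its members has infinitely many attackers.

**Definition 3 (Finite inflation).** An AAF $\langle A',\to'\rangle$ is a *finite inflation* of $\langle A,\to\rangle$ if there is a map $\pi\colon A'\to A$ with finite, possibly empty, fibres such that
$$a\to' b\quad\text{implies}\quad \pi(a)=\pi(b)\ \text{ or }\ \pi(a)\to\pi(b).$$

In particular, $F$ and all AAFs obtained from it by deleting arguments or attacks are finite inflations of $F$. Finite inflations of finitary AAFs are finitary.

We use two classical results.

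* **Direction theorem** [4, Theorem 2.2]. Suppose that $f$ assigns to each finite $X$ a component of $G-X$, and that $f(X')\subseteq f(X)$ whenever $X\subseteq X'$. Then there is a ray $R$ with $f(X)=C(X,R)$ for all finite $X$.
* **$\Delta$-system lemma** (see [11]). A *$\Delta$-system* is a family of sets any two of which have the same intersection, called its *root*. Every uncountable family of finite sets contains an uncountable $\Delta$-system. Every infinite family of sets of one finite size contains an infinite one.

**Lemma 1.** Let $C$ be a region.

a. A connected set that touches $C$ and misses $N(C)$ is contained in $C$.

b. If $z\in C$, every ray approaching $z^-$ lives in $C$.

c. Suppose that, in an infinite sequence of vertices, consecutive terms are equal or adjacent and each vertex occurs finitely often. Then there is a ray consisting of terms of the sequence.

*Proof.* (a) Such a set meets $C$, and a path can leave $C$ only through $N(C)$.

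(b) If $R$ approaches $z^-$, then $C(N(C),R)$ contains an attacker of $z$ and so touches $C$. Apply (a).

(c) Start at the first term, and always move to the term following the last occurrence of the current vertex. ∎

**Lemma 2.** Every finite inflation of a scattered AAF is scattered.

*Proof.* Let $Z'$ be self-accumulating in a finite inflation of $F$, with map $\pi$. We show that $\pi(Z')$ is self-accumulating in $F$. Let $z\in Z'$, and let $R'$ approach $z^-$ and $Z'$. By Lemma 1(c), $\pi(R')$ contains a ray $R$.

For finite $X\subseteq A$, put $C'=C(\pi^{-1}(X\cup\{\pi(z)\}),R')$. The set $\pi(C')$ is connected, misses $X$ and contains a tail of $R$. Hence it lies in $C(X,R)$. Now $C'$ contains a member of $Z'$, and an attacker $b$ of $z$ with $\pi(b)\ne\pi(z)$. Thus $C(X,R)$ meets both $\pi(Z')$ and $\pi(z)^-$. ∎

The next example, in the spirit of those in [14], shows the difficulty that an existence proof has to overcome.

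**Example 1.** Take arguments $p_k,n_k$ $(k<\omega)$ and self-attacking arguments $z,b_k,c_k$. Add the attacks
$$p_k\leftrightarrow n_k,\quad n_{k+1}\to p_k,\quad p_k\to b_k,\quad n_k\to b_k,\quad n_k\to c_k,\quad p_k\leftrightarrow z,\quad z\to n_k.$$
Only $z$ has infinitely many attackers, so this AAF is scattered. In the standard case, the conflict-free sets whose range contains $z$ and every $b_k$ are
$$E_k=\{n_j\mid j<k\}\cup\{p_j\mid j\ge k\},\qquad\text{with } r(E_k)=A\setminus\{c_j\mid j\ge k\}.$$
No attainable set contains all these ranges. The reduced meet of the $E_k$ modulo a non-principal ultrafilter is $\{n_j\mid j<\omega\}$. This is a stage extension, but its range omits $z$. A construction that starts by securing $z$ and all $b_k$ therefore cannot succeed.

## 3. Decomposing the underlying graph

An infinite set of attackers accumulates either along a ray or across infinitely many components behind a finite separator. This section prepares the treatment of both situations.

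### 3.1. Critical sets

**Definition 4.** Let $X\subseteq A$ be finite and nonempty. A *petal* of $X$ is a component $P$ of $G-X$ with $N(P)=X$. Following [12], $X$ is *critical* if it has infinitely many petals.

Fix a well-order of $A$. For critical $X$, let $m_X$ be the least vertex lying in a petal of $X$. The petals not containing $m_X$ are called *proper*. Their union is denoted by $B_X$.

Note that $N(B_X)=X$.

**Lemma 3.**

a. For distinct critical sets $X$ and $Y$, either $B_X$ and $B_Y$ do not touch, or $B_Y$ lies in a proper petal of $X$, or $B_X$ lies in a proper petal of $Y$.

b. The critical sets can be divided into classes $\mathcal X_n$ $(n<\omega)$ such that $B_X$ and $B_Y$ do not touch for distinct $X,Y$ in the same class.

*Proof.* (a) Some petal of $X$ misses $Y$, so $X\setminus Y$ lies in one component of $G-Y$. Hence at most one petal of $Y$ meets $X$, and symmetrically.

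Suppose that a proper petal $P$ of $X$ meets $Y$. Every petal of $Y$ that misses $X$ touches $P$, and so lies in $P$ by Lemma 1(a). If no proper petal of $Y$ meets $X$, then $B_Y\subseteq P$. Otherwise the petal of $Y$ containing $m_Y$ misses $X$, which gives $m_Y\in P$ and $m_X<m_Y$. In that case symmetry also gives $m_Y<m_X$, a contradiction.

It remains to consider the case in which no proper petal of either set meets the other set. By Lemma 1(a), two touching proper petals of $X$ and $Y$ would then be equal, forcing $X=Y$.

(b) We first prove a finiteness property.

**Claim.** For each $a\in A$ and $k<\omega$, only finitely many critical $X$ satisfy $|X|=k$ and $a\in B_X$.

Otherwise there is an infinite $\Delta$-system $(X_i)$ of such sets, with root $X_*$. Let $P_i$ be the proper petal of $X_i$ containing $a$, and let $C$ be the component of $G-X_*$ containing $a$. Then $C$ contains $P_i$, hence the nonempty set $X_i\setminus X_*$, hence every petal of $X_i$. A path in $C$ from $a$ to $\min C$ misses some $X_i$. For this $i$ we get $m_{X_i}=\min C\in P_i$, although $P_i$ is proper. This proves the claim.

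Label each critical $X$ with $|X|$ and with the number of critical $Y$ such that $|Y|=|X|$ and $B_X\subseteq B_Y$. By the claim there are countably many labels. If $X\ne Y$ have the same size and $B_X$ touches $B_Y$, then by (a) one of $B_X,B_Y$ strictly contains the other. So their labels differ. ∎

**Lemma 4.** Let $z\in A$, and let $\mathcal C$ be a family of regions such that every ray approaching $z^-$ lives in a member of $\mathcal C$. For each critical $X\ni z$, let $H_X$ be the union of all but finitely many petals of $X$. Then $z^-$ is covered by a finite set, finitely many members of $\mathcal C$, and finitely many of the sets $H_X$.

*Proof.* Otherwise there is a non-principal ultrafilter $D$ over $A$ that contains $z^-$ but no member of $\mathcal C$ and no $H_X$.

Suppose first that, for each finite $X$, some component $f(X)$ of $G-X$ belongs to $D$. The direction theorem gives a ray $R$ with $C(X,R)=f(X)$ for all $X$. This ray approaches $z^-$, so it lives in some $C\in\mathcal C$. Then $C=f(N(C))\in D$, a contradiction.

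So there is a finite $X$ such that no component of $G-X$ belongs to $D$. For some $Y\subseteq X$, the union $H$ of the components with neighbourhood $Y$ belongs to $D$. As $H\cap z^-\in D$, infinitely many of these components meet $z^-$. Thus $z\in Y$, the set $Y$ is critical, and these components are petals of $Y$. Only finitely many of them lie outside $H_Y$. Hence $H_Y\in D$, again a contradiction. ∎

### 3.2. Settled regions

A *chain* will be a sequence $(J_i)_{i<\delta}$ of subsets of $A$, where $\delta$ is a nonzero limit ordinal and $J_i\subseteq J_j$ for $i\le j$. A region $C$ is *settled* for the chain if $J_i\cap C$ is eventually constant.

**Lemma 5.** For every chain there is a family $\mathcal C$ of pairwise non-touching settled regions such that every ray living in a settled region lives in a member of $\mathcal C$.

*Proof.* Call a settled region $C$ *saturating* if there is no $X\subsetneq N(C)$ for which the component of $G-X$ containing $C$ is settled. Every settled region lies in a saturating one: among the settled regions containing it, take one with a smallest neighbourhood.

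**Claim.** Each vertex $a$ lies in only countably many saturating regions.

Suppose not. A region containing $a$ is determined by its neighbourhood. So there are uncountably many saturating regions $C\ni a$ whose neighbourhoods form a $\Delta$-system with root $X_*$ and differ from $X_*$.

For each of them choose $i_C<\delta$ from which $J_i\cap C$ is constant. Well-order these regions so that $i_C$ is non-decreasing. For the first $\omega$ regions $C_0,C_1,\dots$, the indices $i_{C_k}$ are bounded by the index of the next region.

Let $C_*$ be the component of $G-X_*$ containing $a$. Every finite path in $C_*$ starting at $a$ misses some $N(C_k)$, and then lies in $C_k$. Hence $C_*=\bigcup_k C_k$, so $C_*$ is settled. This contradicts the choice of $C_0$ as a saturating region, and proves the claim.

Call a family of saturating regions *closed* if, with each $C$, it contains all saturating regions meeting $N(C)$. By the claim, every saturating region belongs to a countable closed family. Take a well-ordered list $(\mathcal H_\beta)$ of countable closed families that together contain all saturating regions.

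For each $\beta$, enumerate as $C_{\beta,0},C_{\beta,1},\dots$ those members of $\mathcal H_\beta$ that are not contained in a member of an earlier family. This list may be finite or empty. If $C'$ belongs to an earlier family, then $C_{\beta,k}$ misses $N(C')$, because that family is closed. By Lemma 1(a), $C_{\beta,k}$ does not touch $C'$.

Let $\mathcal C$ consist of the components of all the sets
$$C_{\beta,k}\setminus\bigcup_{j<k}\bigl(C_{\beta,j}\cup N(C_{\beta,j})\bigr).$$
Such a component has its neighbourhood in the finite set $\bigcup_{j\le k}N(C_{\beta,j})$. So the members of $\mathcal C$ are settled regions, and by construction no two of them touch.

Given a ray living in a settled region, take the least $\beta$ such that it lives in a member of $\mathcal H_\beta$. That member is some $C_{\beta,k}$, and we take $k$ least. A tail of the ray then lies in the displayed set, and hence in a member of $\mathcal C$. ∎

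## 4. Limit lemma and its applications

### 4.1. Limit lemma

Put $q=\max\{\ell,\eta\}$ and
$$\#(a,S)=\min\{q,|a^-\cap S|\}.$$
If $S$ is a disjoint union of sets $S_j$, then $\#(a,S)$ is determined by the numbers $\#(a,S_j)$.

**Definition 5 (State).** Let $P\subseteq A$ with $N(P)$ finite. The *state* of $E$ at $P$ is
$$s_P(E)=\bigl(E\cap N(P),\ (\#(x,E\cap P))_{x\in N(P)}\bigr).$$
For $J\subseteq A$, put
$$S_P(J)=\{s_P(E)\mid E\text{ is conflict-free and }J\cap P\subseteq r(E)\}.$$

The set $S_P(J)$ is finite, depends only on $J\cap P$, and shrinks as $J$ grows. In particular, it is eventually constant along any chain.

Let $\mathcal P$ be a family of pairwise non-touching sets. To *paste* sets $E_P$ $(P\in\mathcal P)$ into $E$ is to form
$$E'=\Bigl(E\setminus\bigcup\mathcal P\Bigr)\cup\bigcup_{P\in\mathcal P}(E_P\cap P).$$

**Lemma 6 (Exchange).** Let the members of $\mathcal P$ be pairwise non-touching and have finite neighbourhoods. Let $E$ and all $E_P$ be conflict-free, with $s_P(E_P)=s_P(E)$. Then $E'$ is conflict-free and has the same state as $E$ at each $P\in\mathcal P$. Its range agrees with $r(E_P)$ on each $P$, and with $r(E)$ outside $\bigcup\mathcal P$.

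*Proof.* The sets $E'$ and $E_P$ agree on $P\cup N(P)$, which contains all attackers of members of $P$. For $a\notin\bigcup\mathcal P$, both its membership and the number $\#(a,\cdot)$ are the same for $E'$ and $E$. ∎

**Definition 6.** A chain $(J_i)_{i<\delta}$ is *steady* at a critical set $X$ if there is $i_X<\delta$ such that $S_P(J_i)=S_P(J_{i_X})$ for all $i\ge i_X$ and all proper petals $P$ of $X$.

It suffices to find an index that works for all but finitely many proper petals.

**Lemma 7 (Limit lemma).** Let $(J_i)_{i<\delta}$ be a chain of attainable sets with union $J$. Suppose that, for every $z\in J$,

a. each ray approaching $z^-$ lives in a settled region, and

b. the chain is steady at each critical set containing $z$.

Then $J$ is attainable.

*Proof.* Let $X$ be a critical set meeting $J$. For each $s\in S_{B_X}(J_{i_X})$, fix a conflict-free $E_s$ that has state $s$ at $B_X$ and satisfies $J_{i_X}\cap B_X\subseteq r(E_s)$. There are finitely many such $s$. So we can choose a union $K_X$ of finitely many proper petals of $X$ such that each $E=E_s$ satisfies
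$$\#(x,E\cap K_X)=\#(x,E\cap B_X)\quad\text{for all }x\in X.\tag{$*_X$}$$

**Claim 1.** Let $i\ge i_X$, and let $E$ be conflict-free with $J_i\subseteq r(E)$. Then $E$ can be changed inside $B_X$ so that $(*_X)$ holds, while preserving conflict-freeness, the inclusion $J_i\subseteq r(E)$, and the state at $B_X$.

Let $s=s_{B_X}(E)$, which belongs to $S_{B_X}(J_{i_X})$. For each proper petal $P$ of $X$ we have $s_P(E_s)\in S_P(J_{i_X})=S_P(J_i)$. Applying Lemma 6 to all proper petals turns $E_s$ into a conflict-free $E_s'$ with the same petal states and with $J_i\cap B_X\subseteq r(E_s')$. This set still has state $s$ at $B_X$ and satisfies $(*_X)$. Paste it into $E$ along $B_X$, and apply Lemma 6 again. This proves Claim 1.

Take $\mathcal C$ from Lemma 5. Call a set *small* if it is the union of finitely many members of $\mathcal C$ and a finite subset of $A\setminus\bigcup\mathcal C$. By (a) and Lemma 4, for each $z\in J$ there is a finite family $\mathcal Y_z$ of critical sets containing $z$ such that
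$$z^*=z^-\setminus\bigcup_{X\in\mathcal Y_z}(B_X\setminus K_X)$$
is contained in a small set.

**Claim 2.** For each finite $L\subseteq J$ and each $i<\delta$, there is a conflict-free $E$ with $J_i\subseteq r(E)$ such that every $z\in L$ satisfies $z\in E$ or $|z^*\cap E|\ge\eta$.

Let $\mathcal Y=\bigcup_{z\in L}\mathcal Y_z$. Increase $i$ so that $L\subseteq J_i$ and $i\ge i_X$ for all $X\in\mathcal Y$. Order $\mathcal Y$ so that $X$ precedes $Y$ whenever $B_Y\subsetneq B_X$. Start with a conflict-free $E$ satisfying $J_i\subseteq r(E)$, and apply Claim 1 to the members of $\mathcal Y$ in this order.

Suppose that $X$ precedes $Y$. By Lemma 3(a), $B_Y$ misses $X$, and it is contained in or disjoint from each of $K_X$ and $B_X$. The step at $Y$ preserves the state at $B_Y$, and therefore preserves $(*_X)$. So the final $E$ satisfies $(*_X)$ for all $X\in\mathcal Y$.

Let $z\in L\setminus E$, and choose $\eta$ attackers of $z$ in $E$. Run through $\mathcal Y_z$ in the same order. At $X$, use $(*_X)$ to replace the chosen attackers lying in $B_X$ by equally many attackers in $E\cap K_X$. A later step at $Y$ puts no chosen attacker back into $B_X\setminus K_X$. Indeed, either $B_Y$ is disjoint from this set, or it lies inside it and then contains no chosen attacker. At the end all $\eta$ attackers lie in $z^*$. This proves Claim 2.

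For each pair $\lambda=(L,i)$, choose $E_\lambda$ as in Claim 2. The pairs are directed by the coordinatewise order. Let $D$ be an ultrafilter containing all the sets $\{\lambda\mid\lambda\ge\lambda_0\}$. Below, "almost all" refers to $D$.

For each $C\in\mathcal C$, almost all $E_\lambda$ have one and the same state at $C$. Since $C$ is settled, almost all also satisfy $J\cap C\subseteq r(E_\lambda)$. Let $E_C$ be one of the $E_\lambda$ with both properties. Obtain $E^*$ by pasting the sets $E_C$ into $\bigcap_D E_\lambda$.

As $N(C)$ is finite and misses $\bigcup\mathcal C$, the sets $E^*$ and $E_C$ agree on $C\cup N(C)$. So no member of $E^*\cap C$ has $\ell$ attackers in $E^*$, and $J\cap C\subseteq r(E^*)$.

Now let $a\notin\bigcup\mathcal C$, and let $T$ be small. For almost all $\lambda$,
$$a\in E^*\iff a\in E_\lambda,\qquad\text{and}\qquad \#(a,E^*\cap T)=\#(a,E_\lambda\cap T).$$
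If $a\in E^*$ had $\ell$ attackers in $E^*$, a small $T$ containing them would show that some $E_\lambda$ is not conflict-free. If $a\in J$, a small $T\supseteq a^*$ and Claim 2 give $a\in r(E^*)$. Hence $E^*$ is conflict-free and $J\subseteq r(E^*)$. ∎

### 4.2. Universal definability for scattered AAFs

Condition (b) of the limit lemma can be enforced while a chain is being built. Condition (a) holds if the maximization has already been completed around the relevant rays. The next proposition combines these two facts.

**Proposition 1.** Let $U\subseteq W\subseteq A$. Suppose that, for each $z\in W$, every ray approaching $z^-$ lives in a region contained in $U$. Let $J\subseteq W$ be attainable, with $J\cap U$ maximal among the attainable subsets of $U$. Then $J$ is contained in a maximal attainable subset of $W$.

*Proof.* Write $r_W(E)=r(E)\cap W$. Let $P$ be a proper petal of a critical set $X$, and let $Y\subseteq X$. A state at $P$ is *$Y$-quiet* if its first component is $Y$ and its count at each member of $Y$ is zero.

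A conflict-free $E$ is *rigid in $P$* if
$$S_P(J')=S_P(r_W(E))$$
whenever $r_W(E)\subseteq J'\subseteq W$ and $S_P(J')$ contains an $(E\cap X)$-quiet state. It is *rigid at $X$* if it is rigid in all but finitely many proper petals of $X$. Let $\mathcal X_n$ be the classes from Lemma 3(b).

**Claim 1.** For every conflict-free $E$ and every $n$, there is a conflict-free $E'$ with $r_W(E)\subseteq r_W(E')$ that is rigid at every $X\in\mathcal X_n$.

For each $a\in A$, choose a set $w(a)\subseteq a^-\cap E$ of size $\#(a,E)$. If $a\in E$, then $w(a)=a^-\cap E$. Let $\mathcal P$ consist, for all $X\in\mathcal X_n$, of the proper petals of $X$ that miss $\bigcup_{x\in X}w(x)$. This omits finitely many petals of each $X$. The members of $\mathcal P$ are pairwise non-touching.

Let $P\in\mathcal P$ and $Y=E\cap N(P)$. The state $s_P(E)$ is $Y$-quiet. Consider the sets $J'$ with $r_W(E)\subseteq J'\subseteq W$ for which $S_P(J')$ contains a $Y$-quiet state. Among them choose $J_P$ with $|S_P(J_P)|$ least. Choose a conflict-free $E_P$ that has a $Y$-quiet state at $P$ and satisfies $J_P\cap P\subseteq r(E_P)$. Obtain $E'$ by pasting all $E_P$ into $E$.

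On $P\cup N(P)$, the set $E'$ agrees with $E_P$. Let $a\notin\bigcup\mathcal P$. By the choice of $\mathcal P$, we have $w(a)\subseteq E'$. If $a\in E$, quietness shows that $a$ has gained no attacker. Thus $E'$ is conflict-free and $r_W(E)\subseteq r_W(E')$.

If $r_W(E')\subseteq J'\subseteq W$, then
$$S_P(J')\subseteq S_P(r_W(E'))\subseteq S_P(J_P).$$
When the first set contains a $Y$-quiet state, the choice of $J_P$ forces equality. So $E'$ is rigid in every $P\in\mathcal P$. This proves Claim 1.

**Claim 2.** Let $E_i$ $(i<\delta)$ be conflict-free sets such that the sets $J_i=r_W(E_i)$ form a chain. If cofinally many $E_i$ are rigid at $X$, the chain is steady at $X$.

As $X$ is finite, there are $Y\subseteq X$ and a cofinal set $I\subseteq\delta$ such that, for $i\in I$, the set $E_i$ is rigid at $X$ and $E_i\cap X=Y$. Call a proper petal $P$ of $X$ *exceptional* if some $S_P(J_i)$ contains no $Y$-quiet state.

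Take finitely many exceptional petals. For sufficiently large $i\in I$, the state of $E_i$ at each of them fails to be $Y$-quiet. So each of them contains a member of $E_i$ attacking a member of $Y$. Since $E_i$ is conflict-free, there are at most $|Y|(\ell-1)$ exceptional petals.

Fix $i_0\in I$. If $P$ is not exceptional and $E_{i_0}$ is rigid in $P$, then $S_P(J_i)=S_P(J_{i_0})$ for all $i\ge i_0$. This covers all but finitely many proper petals, and proves Claim 2.

Suppose now that the proposition fails. Fix a sequence $(n_k)_{k<\omega}$ in which every natural number occurs infinitely often. We construct conflict-free sets $E_\alpha$, for all ordinals $\alpha$, such that $r_W(E_\alpha)$ is strictly increasing. This is impossible, since $W$ is a set.

Choose $E_0$ with $J\subseteq r(E_0)$. Given $E_\alpha$, write $\alpha=\gamma+k$, where $\gamma$ is zero or a limit and $k<\omega$. By assumption, $r_W(E_\alpha)$ is not a maximal attainable subset of $W$. Take a conflict-free set with strictly larger $r_W$, and apply Claim 1 with $n=n_k$ to obtain $E_{\alpha+1}$.

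At a limit $\delta$, Claim 2 shows that the chain $(r_W(E_\alpha))_{\alpha<\delta}$ is steady at every critical set. By the maximality of $J\cap U$, all its members have the same intersection with $U$. So every region contained in $U$ is settled. Lemma 7 now gives a conflict-free $E_\delta$ whose range contains the union of the chain. ∎

**Theorem 1.** For all positive integers $\ell$ and $\eta$, every scattered AAF has an $\ell$-$\eta$-stage extension.

*Proof.* We construct a strictly increasing sequence of sets $U_\alpha$, each a union of regions, and a non-decreasing sequence of sets $J_\alpha$. Each $J_\alpha$ will be a maximal attainable subset of $U_\alpha$. Maximality then gives $J_\beta\cap U_\alpha=J_\alpha$ for $\beta\ge\alpha$. Start with $U_0=J_0=\emptyset$.

*Case 1: successor step.* Let $Z$ be the set of arguments $z$ such that some ray approaching $z^-$ lives in no region contained in $U_\alpha$. By Lemma 1(b), $Z\cap U_\alpha=\emptyset$.

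If $Z=\emptyset$, Proposition 1 with $U=U_\alpha$ and $W=A$ gives a maximal attainable set, and the proof is finished.

Otherwise, since $Z$ is not self-accumulating, there is $z\in Z$ such that no ray approaches both $z^-$ and $Z$. Let $R$ be a ray witnessing $z\in Z$. Some region $C=C(X,R)$ misses $Z$, and the choice of $R$ gives $C\not\subseteq U_\alpha$. Put $U_{\alpha+1}=U_\alpha\cup C$. This set misses $Z$. So Proposition 1 extends $J_\alpha$ to a maximal attainable subset $J_{\alpha+1}$ of $U_{\alpha+1}$.

*Case 2: limit step.* Put $U_\delta=\bigcup_{\alpha<\delta}U_\alpha$ and $J_\delta=\bigcup_{\alpha<\delta}J_\alpha$. We check the hypotheses of Lemma 7.

Each $z\in J_\delta$ lies in a region $C\subseteq U_\alpha$ for some $\alpha<\delta$. This region is settled, and by Lemma 1(b) every ray approaching $z^-$ lives in it. Let $X\ni z$ be critical. All petals of $X$ touch $C$, and all but finitely many miss $N(C)$. Those petals lie in $C$, so the chain is steady at $X$. Hence $J_\delta$ is attainable.

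If $J_\delta\cup\{a\}$ is attainable and $a\in U_\alpha$ with $\alpha<\delta$, then $a\in J_\alpha$ by the maximality of $J_\alpha$. So $J_\delta$ is a maximal attainable subset of $U_\delta$.

The sets $U_\alpha$ cannot increase through all ordinals. Therefore $Z=\emptyset$ at some step. ∎

### 4.3. Some classes of scattered AAFs

**Corollary 1.** Under each of the following conditions, $F$ is scattered, and so has an $\ell$-$\eta$-stage extension for all $\ell,\eta$.

a. No ray approaches the set of arguments that have infinitely many attackers. This holds if that set is finite, or if $G$ has no ray.

b. No ray approaches any set $z^-$. This holds if $G$ is a forest.

c. $G$ has fewer than $2^{\aleph_0}$ ends and, for some finite $k$, no $K_{k,k}$ minor. This holds if $F$ is planar with fewer than $2^{\aleph_0}$ ends.

*Proof.* Clauses (a) and (b) follow from Definition 2. For a forest, note that each component of $G-z$ contains at most one neighbour of $z$.

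(c) Suppose that a ray $R$ approaches $z_1^-,\dots,z_k^-$ for distinct $z_1,\dots,z_k$. Inside successive regions $C(X,R)$, we can choose $k$ disjoint finite connected sets that avoid the $z_j$ and each contain an attacker of every $z_j$. This gives a $K_{k,k}$ minor. Hence each ray approaches $z^-$ for only finitely many $z$.

Suppose that $Z$ is self-accumulating, with witnessing rays $R_z$ $(z\in Z)$. Call a region *rich* if some $R_z$ lives in it.

We claim that, for rich $C$ and finite $Y$, the set $C\setminus Y$ contains two disjoint rich regions. Let $R=R_z$ live in $C$. Let $X$ consist of $N(C)$, $Y$, and all $a$ such that $R$ approaches $a^-$. Choose $z'\in Z\cap C(X,R)$. By Lemma 1(b), $R_{z'}$ lives in $C(X,R)$. Since $z'\notin X$, there is a finite $X'\supseteq X$ such that $C(X',R)$ contains no attacker of $z'$. Then $C(X',R)$ and $C(X',R_{z'})$ are the required regions.

Recursively choose rich regions $C_w$ and vertices $v_w\in C_w$ for finite binary words $w$. Take $C_{w0},C_{w1}\subseteq C_w$ to be disjoint and to avoid all paths chosen so far. Then choose paths in $C_w$ from $v_w$ to $v_{w0}$ and to $v_{w1}$.

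Along any infinite branch, the concatenation of these paths visits each vertex finitely often. By Lemma 1(c), it contains a ray, and this ray lives in every region on the branch. Different branches give different ends, contradicting the hypothesis. ∎

## 5. Collapse of stage semantics

We first describe a system of constraints that has no optimal solution. We then encode it in AAFs, and finally place it over an arbitrary self-accumulating set. A conflict-free set can evade a constraint by omitting arguments, so the system must allow variables to be left blank.

### 5.1. A constraint system without an optimum

A finite binary word is a *head* if it is empty or ends in $1$. Every word $u$ has a unique form $t0^k$ with $t$ a head, and we write $t(u)=t$. A *shape* is a function $d$ from binary words to natural numbers.

**Definition 7.** The system $\Sigma_d$ has variables $o_u$ and $x_{u,0},\dots,x_{u,d(u)}$ for each word $u$, and a variable $e_t$ for each head $t$. We write $y_u=x_{u,0}$ and call $x_{u,d(u)}$ a *tip*. The *block* of $t$ consists of $e_t$ and all $x_{u,i}$ with $t(u)=t$.

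An *assignment* gives each variable one of the values $0$, $1$ and $*$ (*blank*). It is *legal* if it contains none of the following *forbidden pairs*:

* (F1) $o_u=0$ and $o_{uc}=1$, where $c\in\{0,1\}$;
* (F2) $y_u=1$ and $y_{u0}=0$;
* (F3) $x_{u,i}=0$ and $x_{u,i+1}=1$;
* (F4) $y_u=1$ and $o_u=0$;
* (F5) $y_u=1$ and $o_{u1}=1$.

A head $t$ is *served* if $e_t$ is blank or some tip in its block has a value other than $0$. The *score* $\mathrm{sc}(f)$ of an assignment $f$ is the set of its non-blank variables and served heads.

**Lemma 8.** For every legal assignment $f$ of $\Sigma_d$, there is a legal $f'$ with $\mathrm{sc}(f)\subsetneq\mathrm{sc}(f')$.

*Proof.* Suppose that $\mathrm{sc}(f)$ is maximal. Call a head *full* if it is served and its block has no blank. Fullness depends only on the score. We may change $f$ in any way that keeps it legal and does not shrink its score.

*Step 1: normalizing the blocks.* Let $t$ be full. Some tip in its block has value $1$. By (F3) and (F2), there is a *threshold* $k$ such that $y_{t0^j}=0$ for $j<k$ and $y_{t0^j}=1$ for $j\ge k$. Give each $x_{u,i}$ in the block the value of $y_u$. In this form, the threshold can be raised by any finite amount without affecting legality or the score.

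Let $t$ not be full. If its block has no blank, then $t$ is not served, and we set the whole block to $0$. Otherwise keep exactly one of its blanks. If this blank is $x_{u,i}$, set $x_{u,j}=1$ for all $j>i$. Set all remaining variables of the block to $0$. Then $t$ is served.

These changes preserve legality and do not shrink the score. Afterwards, $y_u=1$ occurs only in blocks of full heads.

*Step 2: switching on a word.* Given a word $u$, raise the thresholds of finitely many full heads so that $y_w\ne1$ for every prefix $w$ of $u$, including $u$. Then set $o_w=1$ for all these prefixes. The result is legal, and its score contains $\mathrm{sc}(f)\cup\{o_u\}$. By maximality, no variable $o_u$ is blank in $f$.

*Step 3: finding an unused head.* We obtain a head $s$ that is not full and such that $o_w=0$ for every word $w$ beginning with $s$.

If some head is full, choose $u$ with $y_u=1$ and put $s=u1$. By (F5), (F1) and Step 2, we have $o_w=0$ for every $w$ beginning with $s$. By (F4), $s$ is not full. If no head is full, then no $y_u$ equals $1$. In this case set every $o_w$ to $0$, and let $s$ be the empty word.

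*Step 4: improving the score.* Switch on $s$ as in Step 2. Set $o_{s0^k}=1$ for all $k$, and set the whole block of $s$ to $1$. The result satisfies (F1)–(F4). It also satisfies (F5), since all $o_{s0^k1}$ still equal $0$. Nothing has left the score, and $s$ is now full. This contradicts maximality. ∎

### 5.2. A planar encoding

**Definition 8.** A *standard encoding* of $\Sigma_d$ is an AAF built as follows.

* For each variable $v$, there are three mutually attacking *value arguments* $(v,0)$, $(v,1)$ and $(v,*)$.
* For each forbidden pair $v=c$, $v'=c'$, there is one attack between $(v,c)$ and $(v',c')$. Its direction may be chosen freely.
* For each variable or head $j$, there is a directed triangle $g_j\to g_j'\to g_j''\to g_j$.
* For each variable $v$, both $(v,0)$ and $(v,1)$ attack $g_v$.
* For each head $t$, the argument $g_t$ is attacked by $(e_t,*)$, and by $(v,1)$ and $(v,*)$ for every tip $v$ in the block of $t$.

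**Theorem 2.** Every standard encoding of every $\Sigma_d$ is a countable planar AAF without self-attacks that has no standard stage extension.

*Proof.* Let $\ell=\eta=1$, and let $E$ be conflict-free. Put $f(v)=c$ if $(v,c)\in E$, and $f(v)=*$ if $E$ contains no value argument of $v$. Then $f$ is legal.

If $j\notin\mathrm{sc}(f)$, no value argument in $E$ attacks $g_j$. As $E$ contains at most one member of the triangle of $j$, this triangle is not contained in $r(E)$.

Take $f'$ from Lemma 8. Let $E'$ consist of all $(v,f'(v))$, all $g_j'$ with $j\in\mathrm{sc}(f')$, and the members of $E$ in the remaining triangles. This set is conflict-free. Its range contains all value arguments and the triangles of all $j\in\mathrm{sc}(f')$. On the other triangles it agrees with $r(E)$. Hence $r(E)\subsetneq r(E')$.

It remains to prove planarity. For each nonempty head $s$, the vertex $(o_s,1)$ separates the other arguments belonging to words that begin with $s$ from the rest of the graph. Planarity is preserved by gluing at cut vertices. So it suffices to draw, for a single head $t$, the arguments belonging to $t$ and to the words $u=t0^k$, together with the vertices $(o_{u1},1)$. The triangles and the arguments belonging to $e_t$ hang at cut vertices, and can be added last.

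Draw the paths
$$(y_t,0),\ (y_t,1),\ (y_{t0},0),\ (y_{t0},1),\ \dots$$
$$(o_t,1),\ (o_t,0),\ (o_{t0},1),\ (o_{t0},0),\ \dots$$
from left to right, the first above the second. The edges from $(y_u,1)$ to $(o_u,0)$ are non-crossing rungs between them. Place $g_t$ above the upper path, and treat each $u$ as follows.

* If $d(u)=0$, join $(y_u,1)$ to $g_t$. Put $(y_u,*)$ in the face immediately to the left of this edge, where it can be joined to $(y_u,0)$, $(y_u,1)$ and $g_t$.
* If $d(u)>0$, let $v=x_{u,d(u)}$ and draw the path $(y_u,0),(x_{u,1},1),(x_{u,1},0),\dots,(v,1),g_t$, which goes to $g_t$ as soon as it reaches $(v,1)$. Put $(v,*)$ beside its last edge. Put $(v,0)$ beside the edge from $(v,1)$ to $(v,*)$.

The remaining vertices are the $(v,*)$ for non-tips $v$, the $g_v$, and the $(o_{u1},1)$. Within this piece, each is adjacent just to the two ends of an edge already drawn, and can be placed beside that edge. ∎

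Taking $d=0$ and any directions gives an explicit counterexample to Spanring's conjecture. In it, every argument attacks only finitely many others.

### 5.3. A graded encoding

For general parameters, a single attack need not exclude an argument or put it in the range. We replace the value arguments by a finite gadget. Its construction adapts Erdős's probabilistic argument for tournaments without small dominating sets [9].

**Lemma 9.** For all $\ell,\eta$ there is a finite AAF $\Gamma$ with the following properties. Its arguments are divided into a nonempty set $Q$ of *guards* and *modules* $M_0$, $M_1$ and $M_p$ $(p\in Q)$, each of size $\ell+\eta$. Moreover:

a. Each member of a module has exactly $\ell-1$ attackers in that module.

b. The ranges of $M_0$ and $M_1$ contain all arguments, and the range of $M_p$ omits exactly $p$.

c. $M_0$ and $M_1$ are the only conflict-free sets whose range contains $Q$.

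*Proof.* Let $|Q|=N$. Arrange each module in a cycle, and let each member be attacked by the next $\ell-1$ members. Members of different modules attack each other. Every guard attacks every member of every module.

Make the following random choices uniformly and independently. For each pair of guards, choose the direction of one attack between them. For each guard $p$ and each module other than $M_p$, choose $\eta$ members of that module to attack $p$. There are no other attacks. Clauses (a) and (b) hold for every outcome.

A conflict-free set containing a module equals that module, by (a). Let $S$ be a conflict-free set containing no module. Counting attacks among its guards shows that it has at most $2\ell-1$ guards. Moreover, either $S$ meets at most one module, or it meets at most $\ell$ modules, each in fewer than $\ell$ arguments.

Call a set a *candidate* if it contains no module and satisfies these size conditions. This notion does not depend on the random choices. Candidates have bounded size, so their number is polynomial in $N$.

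Fix a candidate $S$ and a guard $p\notin S$. Consider the event that no guard in $S$ attacks $p$ and that the following holds.

* If $S$ meets exactly one module, it contains fewer than $\eta$ attackers of $p$ from that module.
* If $S$ meets several modules, it contains no attacker of $p$ from any of them.

This event implies $p\notin r(S)$. Its probability is at least
$$\theta=2^{-2\ell}\binom{\ell+\eta}{\eta}^{-\ell}>0.$$
The events for different guards outside $S$ are independent. So $Q\subseteq r(S)$ has probability at most $(1-\theta)^{N-2\ell}$. For large $N$, the union bound gives an outcome in which no candidate has $Q$ in its range. Together with (b), this proves (c). ∎

**Definition 9.** A *graded encoding* of $\Sigma_d$ has a copy $\Gamma_v$ of $\Gamma$ for each variable $v$, with modules $M_{v,c}$, and an argument $h_t$ for each head $t$. It has the following further attacks.

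* For each forbidden pair $v=c$, $v'=c'$, all members of one of $M_{v,c}$ and $M_{v',c'}$ attack all members of the other. The direction may be chosen freely.
* For each tip $v$ in the block of $t$, all members of modules of $\Gamma_v$ other than $M_{v,0}$ attack $h_t$.
* All members of the modules $M_{e_t,p}$, for guards $p$, attack $h_t$.
* The argument $h_t$ attacks all members of $M_{e_t,0}$ and $M_{e_t,1}$.

**Proposition 2.** No graded encoding of $\Sigma_d$ has an $\ell$-$\eta$-stage extension.

*Proof.* Let $E$ be conflict-free. Put $f(v)=c$ if $E\cap\Gamma_v=M_{v,c}$ with $c\in\{0,1\}$, and put $f(v)=*$ otherwise. Modules have at least $\ell$ members, so $f$ is legal.

Guards have no attackers outside their own gadget. By Lemma 9(c), for each blank $v$ we can therefore choose a guard $p_v$ of $\Gamma_v$ outside $r(E)$.

We next show that $h_t\in r(E)$ implies that $f$ serves $t$. If $h_t\in E$, then $f(e_t)=*$ by Lemma 9(a). If $h_t$ has an attacker in $E$, then $f(e_t)=*$, or $f(v)\ne0$ for some tip $v$ in the block of $t$. Thus $r(E)$ omits
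$$\{p_v\mid v\notin\mathrm{sc}(f)\}\cup\{h_t\mid t\notin\mathrm{sc}(f)\}.$$

Take $f'$ from Lemma 8. Every blank of $f'$ is a blank of $f$. Let $E'$ be the union of the modules $M_{v,f'(v)}$ for $f'(v)\ne *$ and the modules $M_{v,p_v}$ for $f'(v)=*$. Since $f'$ is legal, there are no attacks between these modules, so $E'$ is conflict-free. By Lemma 9(b) and Definition 9, $r(E')$ contains everything outside
$$\{p_v\mid v\notin\mathrm{sc}(f')\}\cup\{h_t\mid t\notin\mathrm{sc}(f')\}.$$
This set is strictly smaller than the previous one. Hence $r(E)\subsetneq r(E')$. ∎

### 5.4. The characterization

**Lemma 10.** If $F$ is not scattered, there are a shape $d$ and a map $\pi$ with finite fibres from the variables of $\Sigma_d$ to $A$ such that

a. the two variables of each forbidden pair have equal or adjacent images, and

b. $\pi(v)\to\pi(e_t)$ for each tip $v$ in the block of $t$.

*Proof.* Let $Z$ be self-accumulating. For each $z\in Z$, fix a ray $R_z$ approaching $z^-$ and $Z$. We will choose an argument $a_u$ for each word $u$, and an argument $z_t\in Z$ for each head $t$. For each $u$ we will also choose a *spoke*, that is, a possibly trivial path from $a_u$ to an attacker of $z_{t(u)}$.

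For the empty word $t$, choose any $z_t\in Z$, and let $a_t$ be the first vertex of $R_{z_t}$. The other choices are made in phases $j<\omega$, finitely many in each phase. Put $X_0=\emptyset$. Let $X_{j+1}$ be the finite set of arguments chosen before phase $j$, including the vertices of spokes. Write $C_j(z)=C(X_j,R_z)$.

At the start of phase $j$, the words for which $a_u$ has been chosen form a finite tree in which each non-leaf has both children. All its heads have their $z_t$, and exactly its non-leaves have spokes. Each leaf $u$ satisfies $a_u\in C_j(z_{t(u)})$.

In phase $j$, treat each of these leaves $u$ as follows. Put $z=z_{t(u)}$, and choose $z'\in Z\cap C_{j+1}(z)$. By Lemma 1(b),
$$C_{j+1}(z')=C_{j+1}(z),\qquad\text{and hence}\qquad C_j(z')=C_j(z).$$
Take a path $a_u=b_0,b_1,\dots,b_k=z'$ in $C_j(z)$. Here $k\ge1$, since $a_u\in X_{j+1}$.

For each word $w$ with $1\le|w|\le k$, put $a_{uw}=b_{|w|}$, and put $z_{uw}=z'$ if $uw$ is a head. For each $w$ with $|w|<k$, choose the spoke of $uw$ inside $C_j(z)$. This is possible because $z_{t(uw)}\in\{z,z'\}$, and this region contains attackers of both. The new leaves satisfy the condition for phase $j+1$.

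Since $k\ge1$ in every step, each word is eventually treated. All arguments chosen in phase $j$ lie outside $X_j$ and belong to $X_{j+2}$. So each argument is chosen only finitely often.

Let $d(u)$ be the length of the spoke of $u$, and let $\pi(x_{u,0}),\dots,\pi(x_{u,d(u)})$ be its vertices in order. Put $\pi(o_u)=a_u$ and $\pi(e_t)=z_t$. Then (a) and (b) hold. ∎

**Theorem 3.** Let $F$ be an AAF of any cardinality, and let $\ell,\eta$ be positive integers. The following are equivalent.

a. $F$ is scattered.

b. Every finite inflation of $F$ has an $\ell$-$\eta$-stage extension.

c. Every countable planar finite inflation of $F$ without self-attacks has a standard stage extension.

*Proof.* By Lemma 2 and Theorem 1, (a) implies (b) and (c).

Suppose that (a) fails, and take $d$ and $\pi$ from Lemma 10. In either encoding of $\Sigma_d$, send all arguments belonging to a variable $v$ to $\pi(v)$, and those belonging to a head $t$ to $\pi(e_t)$. This map has finite fibres. By Lemma 10(a), the attacks for each forbidden pair can be directed so that they lie within a fibre or over an attack of $F$. By Lemma 10(b), the attacks from tips to heads lie over attacks of $F$. All other attacks lie within fibres.

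So $F$ has a standard encoding and a graded encoding among its finite inflations. By Theorem 2 and Proposition 2, both (c) and (b) fail. ∎

Combining Theorem 3 with Lemma 2 gives the following.

**Corollary 2.** For each fixed $\ell$ and $\eta$, the scattered AAFs form the largest class that is closed under finite inflation and on which $\ell$-$\eta$-stage semantics is universally defined.

## 6. Summary, discussion and future work

Table 1 collects the existence results.

**Table 1.** Universal definability of stage semantics.

| Class of AAFs | Parameters | Universally defined | Source |
|---|---|---|---|
| Finitary | all | yes | [2, 17] |
| Scattered | all | yes | Theorem 1 |
| Rayless AAFs, forests | all | yes | Corollary 1 |
| Planar with fewer than $2^{\aleph_0}$ ends | all | yes | Corollary 1 |
| Countable, planar, no self-attacks | $\ell=\eta=1$ | no | Theorem 2 |
| Finite inflations of any one non-scattered AAF | each fixed pair | no | Theorem 3 |

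Theorem 3 concerns guarantees that survive finite inflation. An individual non-scattered AAF may still have a stage extension. For instance, well-founded AAFs have stable extensions [6], whether or not they are scattered. Such conditions depend on features that an inflation can destroy, and they are not subsumed by Theorem 1.

Theorem 1 does not carry over to semi-stable semantics. In Example 1, each $E_k$ is a complete extension. A nonempty admissible set must attack $z$, so it contains some $p_k$. To defend $p_k$, it must contain $p_{k+1}$, and hence all later $p_j$. Its range is therefore contained in $r(E_k)\subsetneq r(E_{k+1})$. So this scattered AAF has no semi-stable extension.

We leave open the corresponding characterization for semi-stable semantics. We expect it to depend on the directions of attacks along rays, which play no role in Definition 2. We also leave open whether planar counterexamples exist for parameters other than $\ell=\eta=1$, since the graded encoding does not preserve planarity.
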